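# On the Coherence Threshold of Gradient Descent for a CNN with Nonnegatively Correlated Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Brutzkus and Globerson studied a max-pooling CNN with a fixed output layer, trained with the hinge loss on images made of orthogonal patterns. They suggested that its inductive bias extends beyond the orthogonal case. We determine how far orthogonality can be relaxed in the worst case. Consider at most $d$ unit patterns in $\mathbb R^d$ with pairwise inner products in $[0,\mu]$, where spurious patterns may repeat within an image, and train with small steps from a small initialization. If $\mu\le(1-\epsilon)/\sqrt d$, gradient descent on a wide network has test error $\tilde O(\sqrt{d/m})$ with $m$ samples, for every distribution. This threshold is sharp when the initialization is much smaller than the step size. At $\mu=(1+o(1))/\sqrt d$, training can permanently erase every detector of a discriminative pattern. Our main example has $\mu=O(d^{-1/75})$, and each of its spurious patterns is equally frequent in the two classes. There, at every width and for every $m\ge d$, gradient descent erases both discriminative patterns. Its test error then stays at least $1/10$ forever, for every decision threshold.

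## 1 Introduction

Orthogonality is a common assumption in the theory of convolutional networks. It ensures that an update along one pattern leaves the response to all other patterns unchanged. Real image patches overlap, so it is important to know whether conclusions drawn from this assumption are stable.

Brutzkus & Globerson (2020) give a clean setting for this question. Each image contains one of two discriminative patterns, which determines its label, together with spurious patterns. They observe that SGD on an overparameterized max-pooling CNN has a Pattern Statistics Inductive Bias (PSI): detectors of patterns that are equally frequent in both classes stay weak relative to detectors of the discriminative patterns. When all spurious patterns are of this kind, they prove that PSI implies zero test error after $O(d^2\log d)$ samples. Based on an experiment with colored MNIST digits, they suggest that the phenomenon is not specific to orthogonal patterns.

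In this work we let the inner products between distinct patterns lie in $[0,\mu]$. Nonnegativity is automatic for patches of pixel intensities. As in Brutzkus & Globerson (2021), spurious patterns may repeat within an image. For every $\mu<1$, a network with two channels has zero loss, so any failure is due to training. All our results concern small step sizes and small initializations.

We first show that training succeeds for $\mu\le(1-\epsilon)/\sqrt d$. With at least $2d\log d$ channels, gradient descent reaches zero loss and generalizes from $\tilde O(d)$ samples. We do not assume PSI or anything about the pattern frequencies.

We then show that the constant in this threshold is optimal. At $\mu=(1+o(1))/\sqrt d$ there is a distribution on four images for which gradient descent destroys every detector of the positive pattern. This result assumes that the initialization is much smaller than the step size, as does the two-point analysis of Brutzkus & Globerson (2020).

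That distribution has label-correlated spurious patterns, and the failure affects only a rare image. Our main example removes both features, at the larger but still vanishing coherence $O(d^{-1/75})$. Every spurious pattern is equally frequent in the two classes, yet both discriminative patterns are erased and the test error stays at least $1/10$. More channels, samples or iterations do not help. The example needs no relation between the initialization and the step size, and it also applies to SGD with sufficiently small steps.

## 2 Related Work

The closest work is Brutzkus & Globerson (2020; 2021). The second paper proves a test error of $O(\sqrt{d/m})$ for layerwise training, with orthogonal patterns and uniformly sampled spurious patterns. We borrow its notion of a lucky filter. Our upper bound combines this notion with the perceptron argument (Novikoff, 1962), applied to overparameterized networks by Brutzkus et al. (2018). It also uses a covering argument of the kind applied to pooling by Ledent et al. (2021) and Vardi et al. (2022). The new step is to show that lucky filters survive up to coherence $1/\sqrt d$.

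Other analyses of CNNs also separate signal from background exactly. Cao et al. (2022) take the noise orthogonal to the signal. Xiang & Chakraborty (2026) relax this for the early phase of training with sum-pooling, but their convergence result uses exact orthogonality. Even in the MNIST experiment of Brutzkus & Globerson (2020), discriminative and spurious digits occupy different color channels. Our examples exploit the overlap that these settings exclude.

Wide fully connected ReLU networks can fail on certain regression problems (Holzmüller & Steinwart, 2022; Boursier & Flammarion, 2025). George et al. (2023) show that under the hinge loss, mislabeled points can stop activating all neurons. In our examples the labels are noiseless, and even filters that start as correct detectors are destroyed. We know of no earlier coherence threshold for this problem.

## 3 The Nearly Orthogonal Patterns Problem

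**Data Generating Distribution:** Let $\mathcal P$ be a set of at most $d$ unit vectors in $\mathbb R^d$. We call it *$\mu$-coherent* if $0\le p\cdot q\le\mu$ for all distinct $p,q\in\mathcal P$. The patterns $p_1,p_2$ are discriminative and the rest are spurious.

A distribution $\mathcal D$ gives the labels $y=\pm1$ equal probability. An image has $n<d$ patches. One of them is $p_1$ if $y=1$ and $p_2$ if $y=-1$. The others are spurious, with repetitions allowed. The network ignores order and multiplicity, so we identify an image with its set of patterns. We call $\mathcal D$ *unbiased* if $\mathbb E[y\mathbb 1\{p\in x\}]=0$ for every spurious $p$. A *pixel* is a standard basis vector.

**Neural Architecture:** There are $k$ positive filters $w^{(j)}$ and $k$ negative filters $u^{(j)}$, and

$$N(x)=\frac1k\sum_{j=1}^k\Big[\phi(w^{(j)},x)-\phi(u^{(j)},x)\Big],\qquad \phi(f,x)=\max\Big\{0,\max_{p\in x}f\cdot p\Big\}.\tag{1}$$

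This is the network of Brutzkus & Globerson (2020), with the filters rescaled by $k$. The test error is $\mathbb P(yN(x)\le0)$. Taking $k=1$, $w=p_1/(1-\mu)$ and $u=p_2/(1-\mu)$ gives $yN(x)\ge1$ on every image.

We call $f\cdot p$ the *response* of $f$ to $p$. In an image, a filter *selects* the pattern with the largest response, provided that response is positive. Ties are broken by a fixed order.

**Training Algorithm:** We run gradient descent (GD) on the average hinge loss over $m$ IID samples, with learning rate $kh$. In the original parameterization this is the learning rate $h/k$. Each step takes *time* $h$, and we index iterates by $t\in\{0,h,2h,\dots\}$.

An image is *active* if $yN_t(x)<1$. An active image with empirical frequency $\pi$ has *mass* $h\pi$ in that step. It adds this mass times the selected pattern to each filter of its own sign, and subtracts it from each filter of the opposite sign. Filters that select nothing are unaffected. We write $\Lambda_X(t)$ for the mass accumulated before time $t$ by an image or family of images $X$. The totals over positive and negative images are $A_t$ and $B_t$.

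The initial weights are IID $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Let

$$\rho=\sigma\big(\sqrt d+\sqrt{2\log(2kd)}\big).$$

With probability at least $1-1/d$, all initial filters have norm less than $\rho$, and we always work on this event. Then $|N_t(x)|<\rho+t$. Hence all images are active up to $t_0$, the last time not exceeding $1/2$.

Asymptotic notation refers to $d\to\infty$ and is uniform in the other parameters. "With high probability" (w.h.p.) means with probability $1-o(1)$.

## 4 Pattern Erasure

**Definition 4.1.** *The pattern $p_1$ is erased by time $T$ if $w_t\cdot p_1\le0$ for every positive filter and every $t\ge T$. Erasure of $p_2$ is defined in the same way with negative filters.*

PSI bounds the strength of spurious detectors relative to the total strength of the $p_1$ and $p_2$ detectors, denoted $M^+_{\boldsymbol w}(1)$ and $M^-_{\boldsymbol u}(2)$ by Brutzkus & Globerson (2020). Erasure makes the corresponding denominator zero. PSI then fails for all constants, as it does for the networks in their VC dimension lower bound.

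Two simple consequences of nonnegativity drive the analysis.

**Lemma 4.2.** *Fix a filter and a time. Let $\alpha_q$ be the total mass with which $q$ has been added to the filter, and $\beta_p$ the total mass with which $p$ has been subtracted. Then*

$$\beta_p\le\rho+h+\sum_q\alpha_q\,p\cdot q.$$

*Proof.* Just before the last subtraction of $p$, the response to $p$ was positive. It was also at most $\rho+\sum_q\alpha_q\,p\cdot q-(\beta_p-h)$. ∎

**Lemma 4.3.** *Let $p_1$ be the normalized sum of a set $Y$ of spurious pixels. Suppose every pattern of a positive image outside $Y\cup\{p_1\}$ is orthogonal to $Y$. If a positive filter has no positive response on $Y$ at some time, then from that time on it has none on $Y\cup\{p_1\}$. The same holds for $p_2$ with the signs reversed.*

*Proof.* The response to $p_1$ is also nonpositive, so no pattern of $Y\cup\{p_1\}$ is added in the next step. No other addition or subtraction raises a response on $Y$. Now use induction. ∎

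We next give informal intuition for the threshold. Take a detector $w=p_1$ during a period in which the positive images are inactive. Each pattern of a negative image may have response $\mu$. Subtracting it until that response vanishes lowers $w\cdot p_1$ by up to $\mu^2$. With $d$ patterns the total damage is at most $d\mu^2$, so the detector should survive when $d\mu^2<1$.

The difficulty in the lower bounds is to make GD produce such a period. One class must stay inactive, and the other active, for long enough to exhaust every filter.

## 5 Low Coherence Implies Good Generalization

**Theorem 5.1.** *Let $\mathcal P$ be $\mu$-coherent with $\gamma=1-\mu-d\mu^2>0$, and let $\mathcal D$ be any distribution as in Section 3. Assume $k\ge d\log d$, $m\ge d$ and $h,\rho\le\gamma/(20\sqrt d)$. Then w.h.p. GD reaches zero training loss within time $O(md/\gamma^2)$, and the resulting network has test error*

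$$O\left(\frac{\log m}{\gamma}\sqrt{\frac{d\log d}{m}}\right).$$

The proof is in Section A. A fraction $\Omega(1/d)$ of the filters start as correct detectors, and Lemma 4.2 shows that they remain so. They grow linearly in the accumulated mass, while the norm of the whole network grows at most like its square root. This bounds both the mass and the norm.

## 6 The Threshold Is Sharp

**Theorem 6.1.** *For every large $d$ there are a $\mu$-coherent pattern set with $\mu=(1+O(d^{-1/8}))/\sqrt d$ and a distribution on four images with the following property. Assume $k,m\ge d$, $h\le1/(5d)$ and $\rho\le h/(20d)$. Then w.h.p. GD erases $p_1$ by time $d^{3/4}$. At all later times the training loss is positive and the test error is at least $\mu/10$.*

For fixed $\epsilon>0$ and $\mu\le(1-\epsilon)/\sqrt d$, these values of $h$ and $\rho$ also satisfy Theorem 5.1 when $d$ is large. Thus, with $k\ge d\log d$, the same algorithm succeeds below the threshold and can fail just above it.

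The proof is in Section B. We take $p_1$ to be the normalized sum of almost all pixels. The common positive image is fit quickly using spurious patterns. Meanwhile a negative image that contains the pixels of $p_1$ stays active and removes them from every positive filter. A rare positive image is left with no positive response.

## 7 Constant Error with Unbiased Spurious Patterns

The failure in Theorem 6.1 is limited. The distribution is biased, the error is small, and the misclassified image may have output exactly zero. The next theorem has none of these limitations.

**Theorem 7.1.** *For every large $d$ there are a $\mu$-coherent pattern set with $\mu=O(d^{-1/75})$ and an unbiased distribution with the following property. Assume $k\ge1$, $m\ge d$ and $h,\rho\le1/d$. Then w.h.p. GD erases both $p_1$ and $p_2$ by time $d$. On this event, for all $t\ge d$ and every set $X$ of spurious patterns,*

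$$N_t(\{p_1\}\cup X)\le N_t(\{p_2\}\cup X).\tag{2}$$

*Moreover, for every $\theta\in\mathbb R$, predicting $+1$ exactly when $N_t(x)>\theta$ has test error at least $1/10$.*

By Eq. 2, replacing the negative pattern with the positive one never increases the output. The network is therefore no better than chance on any test distribution whose background is independent of the label.

The proof is in Section C, and we sketch it here. A fifth of the distribution consists of *twins*, which are pairs of images with the same background and opposite labels. While both twins are active, they reinforce the correct detectors of both classes. We prevent this with two rare families that we call *levers*. Their outputs are amplified, so they exert a large force on the background responses while adding almost no mass to the correct detectors.

The first lever holds the output on the twins above $1$. Almost all positive images are then inactive, and $p_1$ is erased. On a much longer time scale, the second lever holds that output below $-1$, and $p_2$ is erased. The correct detectors are too few to affect the output before they disappear.

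**Proposition 7.2.** *Theorems 5.1 and 7.1 also hold for SGD with any batch size, with batches sampled uniformly with replacement, provided $h$ is sufficiently small as a function of the other parameters and the distribution.*

The proof is in Section D.

## 8 Conclusions

For nonnegatively correlated patterns, orthogonality can be relaxed to coherence $(1-\epsilon)/\sqrt d$. In the regime of Theorem 6.1, it can be relaxed no further. At polynomially small coherence, balanced pattern statistics no longer protect even the discriminative detectors.

Our distributions are adversarial, and the proofs use the hinge loss, the fixed output layer and repeated patterns. We did not optimize the exponent $1/75$. We leave open whether constant error occurs at coherence $O(1/\sqrt d)$, and whether erasure can occur when the entire background is independent of the label.

## References

- E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 2025.
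- A. Brutzkus and A. Globerson. On the inductive bias of a CNN for distributions with orthogonal patterns. Manuscript, 2020.
- A. Brutzkus and A. Globerson. An optimization and generalization analysis for max-pooling networks. *UAI*, 2021.
- A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*, 2018.
- Y. Cao, Z. Chen, M. Belkin and Q. Gu. Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526, 2022.
- E. George, M. Murray, W. Swartworth and D. Needell. Training shallow ReLU networks on noisy data using hinge loss: when do we overfit and is it benign? arXiv:2306.09955, 2023.
- D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 2022.
- A. Ledent, W. Mustafa, Y. Lei and M. Kloft. Norm-based generalisation bounds for deep multi-class convolutional neural networks. *AAAI*, 2021.
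- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.
- W. Xiang and S. Chakraborty. Alignment and convergence analyses of gradient flow in two-layer convolutional neural networks. arXiv:2612.02304, 2026.

## A Proof of Theorem 5.1

Throughout the appendices, $\Delta f=f_t-f_0$ and $\Psi$ is the standard Gaussian tail. The Gaussian hazard rate at $z\ge0$ is at most $z+1$, so

$$\Psi((1-\epsilon)z)\le e^{\epsilon z(z+1)}\Psi(z)\qquad(z\ge0,\ 0\le\epsilon\le1).\tag{3}$$

**Lucky filters:** Call a positive filter *lucky* if $w_0\cdot p_1$ is positive and strictly exceeds all its other initial responses. Define lucky negative filters in the same way with $p_2$.

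Choose $z$ with $\Psi((1-\mu)z)=1/(2d)$. Condition on any value of $w_0\cdot p_1$ above $\sigma z$. Each other response reaches this value with probability at most $1/(2d)$, so the filter is lucky with conditional probability at least $1/2$. Since $\mu<d^{-1/2}$ and $z=O(\sqrt{\log d})$, Eq. 3 gives $\Psi(z)=\Omega(1/d)$. By Chernoff bounds, w.h.p. there are $\Omega(k/d)$ lucky filters of each sign, and each label has empirical frequency at least $1/3$.

**Lucky filters survive:** We show by induction that a lucky $w$ always selects $p_1$ in every positive image. If this held before time $t$, then $\Delta w=A_tp_1-\sum_{p\ne p_1}\beta_pp$. Therefore

$$w_t\cdot p_1-\max\Big\{0,\max_{p\ne p_1}w_t\cdot p\Big\}>(1-\mu)A_t-\mu\sum_p\beta_p.\tag{4}$$

For $t\le t_0$ we have $\sum_p\beta_p\le B_t\le2A_t$, so the right side is nonnegative.

For every $t$, Lemma 4.2 gives $\sum_p\beta_p\le d(\rho+h+\mu A_t)$. Since $\mu d(\rho+h)\le\gamma/10$, the right side of Eq. 4 is at least $\gamma(A_t-1/10)$. This is positive for $t\ge t_0$, because $A_{t_0}\ge t_0/3$. The induction is complete.

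The same estimate gives $\Delta w\cdot p_1\ge\gamma(A_t-1/10)$. By symmetry, lucky negative filters satisfy $\Delta u\cdot p_2\ge\gamma(B_t-1/10)$.

**Convergence:** Let $\Phi_t=\frac1k\sum_f\|\Delta f\|^2$, where the sum is over all filters. Consider a step of total mass $\lambda\le h$. By Eq. 1, an active image contributes to the cross term of $\Phi_{t+h}-\Phi_t$ at most its mass times $2(yN_t(x)+2\rho)$. Hence

$$\Phi_{t+h}-\Phi_t\le(2+4\rho)\lambda+2\lambda^2\le3\lambda.$$

Combining this with the growth of the lucky filters gives

$$\Omega(\gamma^2/d)\,\big(\max\{A_t,B_t\}-1/10\big)_+^2\le\Phi_t\le3(A_t+B_t).$$

Thus $A_t+B_t$ and $\Phi_t$ are $O(d/\gamma^2)$ at all times. Each step with nonzero loss has mass at least $h/m$. So the loss reaches zero within time $O(md/\gamma^2)$, and training stops.

**Generalization:** The final network satisfies

$$\frac1k\sum_f\|f\|\le2\rho+\sqrt{2\Phi_t}\le R$$

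for a deterministic $R=O(\sqrt d/\gamma)$. Hence $N/R$ lies in the absolutely convex hull of $\mathcal F=\{\phi(f,\cdot):\|f\|\le1\}$.

The dual Sudakov inequality (Ledoux & Talagrand, 1991) states that in any seminorm $\|\cdot\|_*$, the Euclidean unit ball has an $\epsilon$-cover of log-size $O(\epsilon^{-2}(\mathbb E\|g\|_*)^2)$, where $g$ is standard Gaussian. Take $\|f\|_*=\max_{p\in\mathcal P}|f\cdot p|$. This gives a uniform $\epsilon$-cover of $\mathcal F$ of log-size $O(\epsilon^{-2}\log d)$. Dudley's integral, truncated at $m^{-1/2}$, then bounds the Rademacher complexity of our class of networks by

$$\mathcal R=O\big(R\log m\sqrt{\log d/m}\big).$$

By the margin bound (Mohri et al., 2018), with probability at least $1-1/d$, every member of the class with zero hinge loss has test error at most $2\mathcal R+\sqrt{\log d/(2m)}$. ∎

## B Proof of Theorem 6.1

**Construction:** Let $J=\lceil d^{7/8}\rceil$, $M=d-2J-2$, $\mu=M^{-1/2}$ and $T=d^{3/4}$. The spurious patterns are disjoint sets of pixels $Y,C,C'$ of sizes $M,J,J$. With one further pixel $v_*$, let

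$$p_1=\mu\sum_{v\in Y}v,\qquad p_2=\mu p_1+\sqrt{1-\mu^2}\,v_*.$$

These $d$ patterns are $\mu$-coherent. Fix $v_0\in Y$ and use the following distribution.

| Image | Label | Probability |
|---|---|---|
| $E=\{p_1\}\cup Y\cup C$ | $+$ | $1/2-\mu/10$ |
| $V=\{p_1,v_0\}$ | $+$ | $\mu/10$ |
| $D=\{p_2\}\cup Y$ | $-$ | $1/5$ |
| $G=\{p_2\}\cup C'$ | $-$ | $3/10$ |

W.h.p. all four empirical frequencies are within a factor $1+o(1)$ of these probabilities.

**Negative filters:** Call $u$ *typical* if at time $0$ it selects a spurious pixel in both $D$ and $G$. Comparing the initial responses with the level $\sigma\Psi^{-1}(d^{-0.8})$ shows that a filter is atypical with probability at most $d^{-0.8}+2e^{-Jd^{-0.8}}$. By Markov's inequality, w.h.p. the atypical fraction is $o(1/T)$.

We claim that a typical filter always has responses at most $\rho+h$ on $E\cup D$. The *coefficient* of a pattern is its added mass minus its subtracted mass. Say that $u$ is *at rest* if:

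- $p_2$ has never been added, and all patterns of $E$ have nonpositive coefficients;
- either $t=0$, or some pixel of $Y$ has coefficient at most $-h/20$.

At rest, all responses on $E\cup D$ are below $\rho$. If also $t>0$, then $u\cdot p_2<\rho-\mu^2h/20\le0$. So a typical filter at rest selects in $D$ either nothing or a pixel $v\in Y$. In the first case it stays at rest forever.

In the second case, suppose all images are active in the next two steps.

- If $u$ also selects $v$ in $E$, the coefficient of $v$ falls by at least $h/4$.
- Otherwise, after one step the response to $v$ lies in $[h/6,\rho+h]$, and all other responses on $E\cup D$ are below $\rho+\mu h$. In the second step, $u$ selects $v$ in both $D$ and $E$. Over the two steps, the coefficient of $v$ changes by at most $(2/5-1/2+o(1))h\le-h/20$.

The image $G$ never adds $p_2$ during this process, because the pixel of $C'$ selected at time $0$ has response at least $h/4$ from then on. In both cases $u$ is therefore at rest again, and its response to $v$ is negative and remains so.

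There are at most $M$ such rounds. They end by time $2Mh\le2/5<t_0$, so all images are indeed active throughout. This proves the claim.

Consequently, up to time $T$ the negative filters contribute $o(1)$ to the outputs on $E$ and $D$. In particular, $D$ is active up to time $T$.

**The positive mass is small:** Consider positive filters that initially select nothing in $V$ and select a pixel of $C$ in $E$. By induction, this pixel is the only pattern ever added to such a filter, and its response is at least $\Lambda_E(t)$.

To count these filters, let $s=\sigma\Psi^{-1}(1/(8M))$. Both responses on $V$ are nonpositive with probability at least $1/4$. Some response on $Y$ exceeds $s$ with probability at most $1/8$. Independently of these events, some response on $C$ exceeds $s$ with probability at least $J/(16M)$. So w.h.p. these filters make up a fraction $\Omega(d^{-1/8})$.

Since $E$ is active only when $N_t(E)<1$, we get $\Lambda_E(T)=O(d^{1/8})=o(\mu T)$. Hence $A_T\le(0.1+o(1))\mu T$.

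**Erasure:** Take any positive filter. Every pattern $q$ of a positive image satisfies $\sum_{p\in D}p\cdot q\le\mu^{-1}+1$. By Lemma 4.2, the mass subtracted along patterns of $D$ before time $T$ is at most

$$(M+1)(\rho+h)+(\mu^{-1}+1)A_T\le(0.1+o(1))T.$$

If the filter had a positive response on $Y$ at every step before $T$, this mass would be at least $(0.2-o(1))T$. So at some step it has none, and Lemma 4.3 applies. Thus $p_1$ is erased, and $N_t(V)\le0$ for all $t\ge T$. ∎

## C Proof of Theorem 7.1

### C.1 Construction

Let $r$ be the largest integer with $10r^{75}+2r^2+4\le d$. Set

$$K=r^4,\qquad L=r^{50},\qquad T_1=r^{14},\qquad T=r^{20}.$$

Let $Y_1,Y_2$ be disjoint sets of $r^2$ spurious pixels each, and let $p_i=\frac1r\sum_{v\in Y_i}v$. We call $p_1,p_2$ and these pixels *special*. Let $\mathbf a,\mathbf b,\mathbf c,\mathbf e$ be positive multiples of four further pixels, with norms $r^{-5},r^{-6},r^{-8},r^{-10}$ respectively.

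A *stock with center $z$* consists of $L$ *blocks* of $r^{25}$ spurious patterns each. Every such pattern has the form $z+\sqrt{1-\|z\|^2}\,v$, where $v$ is a pixel used nowhere else.

We define eight families of *ordinary* images, whose superscripts are their labels. To sample from a family, choose $l$ uniformly from $\{1,\dots,L\}$. The image consists of the discriminative pattern, the $l$th block of each of the family's stocks, and the listed pixels.

| Family | Probability | Centers of its stocks | Pixels |
|---|---|---|---|
| $P^+$ | $0.4-o(1)$ | $\mathbf a$ | |
| $V^+$ | $0.1$ | $\mathbf a$ and $\mathbf c$ | |
| $H^+$ | $0.35/K$ | $K\mathbf a$ and $1.05K\mathbf b$ | |
| $D^+$ | $r^{-2}$ | $\mathbf e$ | $Y_2$ |
| $P^-$ | $0.38-o(1)$ | $\mathbf b+\mathbf c$ | |
| $V^-$ | $0.1$ | $\mathbf a$ and $\mathbf c$ | |
| $H^-$ | $0.24/K$ | $K\mathbf a$ and $0.45K\mathbf c$ | |
| $D^-$ | $0.02$ | $\mathbf c$ | $Y_1$ |

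The twins $V^\pm$ share their two stocks. All other stocks are distinct, which gives ten in total. The families $H^\pm$ are the levers. All centers have norm at most $1/r$, so the pattern set is $(1/r)$-coherent.

Two additions make the distribution unbiased.

1. Independently of $l$, add $Y_1$ to a part of $P^+$ of total probability $0.02$. Likewise, add $Y_2$ to a part of $P^-$ of total probability $r^{-2}$.
2. For each family other than $V^\pm$, add one *balancing* image of the opposite label. Its spurious patterns are all patterns in that family's stocks. Its probability is $1/L$ times that of the family.

Every spurious pattern is now equally likely in the two classes. The exact probabilities of $P^\pm$ are determined by the two linear equations that give each label probability $1/2$. Every image has at most $n=2r^{75}+1<d$ patterns.

There are $O(L)$ images, each of probability $\Omega(r^{-54})$. Since $m\ge d$, w.h.p. all empirical frequencies are within a factor $1\pm1/r$ of the probabilities. The balancing images then have total frequency at most $1/L$. So do the images that contain any fixed stock pattern. Hence, for a stock pattern $p$ with center $z$,

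$$|f_t\cdot p-f_0\cdot p-\Delta f\cdot z|\le t/L.\tag{5}$$

### C.2 Generic Filters

Let $s=\sigma\Psi^{-1}(r^{-24})$. Call a filter *generic* if initially all its responses to special patterns are below $s$, and every block contains a pattern with response above $s$.

With probability $1-O(r^{-22})$, the first condition holds and the four coordinates supporting the centers have magnitude at most $s$. In that case a stock pattern has response above $s$ whenever the coordinate of its own pixel exceeds $(1+3/r)s$. By Eq. 3, these independent events each have probability $(1-o(1))r^{-24}$. So a given block fails with probability at most $e^{-r/2}$, and a filter is generic with probability $1-O(r^{-22})$.

By Markov's inequality, w.h.p. at most $kr^{-21}$ filters are not generic, for any $k\ge1$. Up to time $T$ they contribute $o(1)$ to every output.

A stock is *native* to positive filters if its center is a multiple of $\mathbf a$ or $\mathbf e$. Otherwise it is native to negative filters. Each ordinary image has exactly one block native to the filters of its own sign. Native patterns are orthogonal to all non-native patterns, including the special ones.

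Define three functions of time:

$$\begin{aligned}
a&=r^{-10}\big(\Lambda_{P^+}+\Lambda_{V^+}-\Lambda_{V^-}+K\Lambda_{H^+}-K\Lambda_{H^-}\big),\\
b&=r^{-12}\big(\Lambda_{P^-}-1.05K\Lambda_{H^+}\big),\\
c&=r^{-16}\big(\Lambda_{P^-}+\Lambda_{D^-}+\Lambda_{V^-}-\Lambda_{V^+}+0.45K\Lambda_{H^-}\big).
\end{aligned}\tag{6}$$

At time $t_0$ all three are positive and $o(1)$.

**Lemma C.1.** *Let $t_0\le t\le T$. Suppose that $a,b,c$ are at least their values at $t_0$ throughout $[t_0,t]$. Then at time $t$, up to an additive $o(1)$ and uniformly within each family,*

$$\begin{gathered}
N(P^+)=a,\quad N(P^-)=-b-c,\quad N(V^\pm)=a-c,\quad N(D^+)=0,\quad N(D^-)=-c,\\
N(H^+)/K=a-1.05b,\qquad N(H^-)/K=a-0.45c.
\end{gathered}$$

*Proof.* All filters in this proof are generic.

*Step 1: up to time $t_0$, a filter selects a stock pattern in every ordinary image of its own sign.* Suppose this holds before time $\tau\le t_0$. All images are active, so the table gives

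$$\begin{aligned}
\Delta w\cdot\mathbf a&\ge(0.4-0.1-0.24-o(1))r^{-10}\tau, &\Delta w\cdot\mathbf e&\ge r^{-22}\tau/2,\\
\Delta u\cdot\mathbf b&\ge(0.38-1.05\cdot0.35-o(1))r^{-12}\tau, &\Delta u\cdot\mathbf c&\ge0.2\,r^{-16}\tau.
\end{aligned}\tag{7}$$

By Eq. 5, every native block has a response above $s+r^{-22}\tau/3$. Only balancing images have added special patterns, so the special responses are below $s+\tau/L$. The claim therefore holds at time $\tau$.

*Step 2: at time $t_0$, native blocks dominate.* The table gives $\Delta w\cdot\mathbf b=O(r^{-12})$ and $\Delta w\cdot\mathbf c=O(r^{-16})$ at $t_0$. Both are much smaller than $\Delta w\cdot\mathbf a$.

For a negative filter, suppose $\Delta u\cdot\mathbf a>2\rho+2/L$ at a time up to $t_0$. By Eq. 5, it then selects a stock pattern in every image of $P^+$. So $\Delta u\cdot\mathbf a$ decreases in that step, because $0.4>0.1+0.24$. Hence $\Delta u\cdot\mathbf a\le O(1/L)$ at $t_0$.

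Combine these bounds with Eqs. 5 and 7. At time $t_0$, in every ordinary image that has a native block, the best native response exceeds zero and all non-native responses by $\Omega(r^{-22})$. Also, all responses at $t_0$ are at most $o(1)$.

*Step 3: this persists up to time $t$.* Suppose that at all earlier steps since $t_0$, a native pattern was selected in every ordinary image that has one. Apart from the balancing images, the changes in $\Delta w\cdot\mathbf a$, $\Delta u\cdot\mathbf b$ and $\Delta u\cdot\mathbf c$ since $t_0$ then equal the changes in $a$, $b$ and $c$. These are nonnegative by assumption. Only a balancing image can decrease $\Delta w\cdot\mathbf e$.

By Eq. 5, native responses have thus fallen by at most $O(T/L)=O(r^{-30})$. Non-native responses have risen by at most $O(r^{-30})$, because only balancing images add non-native patterns. The gap from Step 2 remains, and the induction continues.

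It follows that $\Delta w\cdot\mathbf a$, $\Delta u\cdot\mathbf b$ and $\Delta u\cdot\mathbf c$ equal $a$, $b$ and $c$ up to $o(1)$. Moreover, $\Delta w\cdot\mathbf e=O(r^{-22}T)=o(1)$, and all non-native responses are at most $o(1)$. Eqs. 1 and 5 give the stated outputs. ∎

### C.3 The Two Stages

**Lemma C.2.** *We have $A_{T_1}=O(r^{12})$ and $B_T=O(r^{16})$. The family $D^-$ is active up to time $T_1$, and $D^+$ is active up to time $T$.*

*Proof.* Each of $a,b,c$ moves by at most $h$ per step, and $c=O(r^{-2})$ up to time $T_1$. While the hypothesis of Lemma C.1 holds, Eq. 6 gives the following rules. Rates are per unit time.

1. If $a\le0.99$, then $P^+$ is active and $a$ grows at rate at least $0.05r^{-10}$.
2. If $b+c\le0.99$, then $P^-$ is active and $b$ grows at rate at least $0.01r^{-12}$.
3. If $b\ge1.01$, then $P^-$ is inactive and $b$ does not increase.
4. If $1.05b\le a-0.01$, then $H^+$ is inactive and $b$ does not decrease.
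5. If $c\le0.99$, then $D^-$ and $V^-$ are active and $c$ increases.

By rule 1, $a$ first reaches $0.98$ at a time $t_1=O(r^{10})$ and stays at least $0.98$ afterwards. By rule 3, $b\le1.02$ throughout.

None of $a,b,c$ can decrease while it is below $1/2$. For $a$ and $c$ this follows from rules 1 and 5. For $b$, use rule 2 before $T_1$ and rule 4 afterwards. By induction, the hypothesis of Lemma C.1 holds up to time $T$. The claims about $D^\pm$ follow.

*First stage.* By rule 2, $b\ge0.98$ from a time $O(r^{12})$ until $T_1$. During this period, $a\le1.02$ implies $a-1.05b\le-0.009$. In that case $H^+$ is active, and $a$ grows at rate at least

$$(0.35-0.1-0.24-o(1))r^{-10}.$$

Hence $a\ge1.01$ from a time $O(r^{12})$ until $T_1$, so $P^+$ and $V^+$ are inactive. The remaining positive images have total frequency $O(r^{-2})$. This gives $A_{T_1}=O(r^{12})$.

*Second stage.* Let $g=c-\max\{a,1.1\}$, so that $g\ge-1.1$ at time $t_1$. Consider a time in $[t_1,T]$ at which $g\le1.05$. Since $a\ge0.98$,

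$$a-0.45c\ge a-0.45\big(1.05+\max\{a,1.1\}\big)\ge0.0125.$$

Thus $H^-$ is active, and $c$ grows at rate at least

$$(0.45\cdot0.24-0.1-o(1))r^{-16}\ge0.007r^{-16}.$$

In the same step, $\max\{a,1.1\}$ does not increase. This is clear if $a<1.09$. If $a\ge1.09$, then $P^+$ is inactive, and so is $H^+$ by rule 4. In that case $a$ decreases, because $0.24>0.1$.

So $g$ grows at rate $\Omega(r^{-16})$ whenever $g\le1.05$, and it moves by at most $2h$ in any step. Hence $g\ge1.04$ from a time $O(r^{16})$ until $T$. During this period $V^-$, $P^-$ and $D^-$ are inactive. The remaining negative images have total frequency $O(r^{-4})$. This gives $B_T=O(r^{16})$. ∎

### C.4 Finishing the Proof of Theorem 7.1

We now consider all filters, whether generic or not.

**Erasure of $p_1$:** Suppose a positive filter has a positive response on $Y_1$ at every step before $T_1$. Then it selects some pattern in every image of $D^-$ at each of these steps. So $D^-$ subtracts a total mass $\Omega(r^{14})$ from it.

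Every pattern $q$ of a positive image satisfies $\sum_{p\in Y_1\cup\{p_2\}}p\cdot q\le r$. By Lemmas 4.2 and C.2, the mass subtracted along $Y_1\cup\{p_2\}$ is at most

$$(r^2+1)(\rho+h)+rA_{T_1}=O(r^{13}).$$

Let $\beta$ be the mass subtracted along the stock of $D^-$. Any two patterns in this stock have inner product at least $r^{-16}$. Their responses are raised only by $V^+$ and by balancing images. At the last such subtraction the selected response is positive, so

$$0<\rho+r^{-16}A_{T_1}+T/L-r^{-16}(\beta-h).$$

Thus $\beta=O(r^{12})$. The total subtracted mass is $O(r^{13})$, which is a contradiction. By Lemma 4.3, $p_1$ is erased by time $T_1$.

**Erasure of $p_2$:** Suppose a negative filter has a positive response on $Y_2$ at every step before $T$. Then $D^+$ subtracts mass $\Omega(r^{18})$ from it. As above, the mass along $Y_2\cup\{p_1\}$ is at most $1+rB_T=O(r^{17})$.

Responses on the stock of $D^+$ are raised only by a balancing image. So the mass $\beta$ along this stock satisfies

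$$0<\rho+T/L-r^{-20}(\beta-h),$$

which gives $\beta\le1$. This is again a contradiction. By Lemma 4.3, $p_2$ is erased by time $T\le d$.

**Test error:** From time $T$ on, for every set $X$ of spurious patterns and all filters,

$$\phi(w,\{p_1\}\cup X)\le\phi(w,\{p_2\}\cup X),\qquad \phi(u,\{p_1\}\cup X)\ge\phi(u,\{p_2\}\cup X).$$

Summing over the filters gives Eq. 2. Every threshold rule therefore misclassifies at least one image in each of the $L$ twin pairs. Each such image has probability $0.1/L$, so the error is at least $1/10$. ∎

## D Proof of Proposition 7.2

Write each SGD iterate as

$$f_t=f_0+\xi_t+\Delta f,$$

where $\Delta f$ now denotes the sum of the full-batch updates evaluated at the earlier SGD iterates. Define all masses using these full-batch updates.

Given the sample and the initialization, $\xi_t$ is a martingale whose increments have second moment at most $h^2$. Doob's inequality gives

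$$\mathbb E\sup_{t\le\tau}\|\xi_t\|^2\le4h\tau.$$

Sections A and C need only the horizons $\tau=O(md/\gamma^2)$ and $\tau=d$, which do not depend on $h$. So as $h\to0$, this supremum tends to zero in probability for all $2k$ filters.

The dynamical arguments in these sections use $f_0$ only through finitely many strict inequalities: $\|f_0\|<\rho$, and those that define lucky and generic filters. For sufficiently small $h$, with probability at least $1-1/d$, each of these inequalities that holds for $f_0$ also holds for $f_0+\xi_t$ at all $t\le\tau$.

Lemma 4.2 and both proofs then apply with $f_0+\xi_t$ in place of $f_0$ at time $t$. The only comparison of responses at two different times is in Step 3 of Lemma C.1. It gains an error of at most $2\rho$, which is absorbed in $O(r^{-30})$.

Finally, Lemma 4.3 holds for every sequence of batches, and SGD stops moving once the training loss is zero. Both conclusions therefore persist beyond time $\tau$. ∎
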